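Claude

*Autonomous unpublished manuscript*

UDC 519.854

# A SHORT PROOF OF FINKELSHTEIN'S THEOREMS ON THE B-ALGORITHM FOR LINEAR PROGRAMS WITH BOOLEAN VARIABLES

The use of lexicographic order to make a cutting-plane method finite goes back to Gomory ⁽¹⁾. For linear problems whose integer variables are Boolean, Finkelshtein ⁽²⁾ combined Gomory's scheme with a special cut. He announced, without proofs, that the resulting *B-algorithm* finds a lexicographic maximum in at most $2^n$ iterations, where $n$ is the number of Boolean variables. He also gave two refinements of this bound.

Kolokolov ⁽³,⁴⁾ later estimated the length of such processes by a general method: space is partitioned into *L*-classes, and a regular cut removes a whole class. Related finite algorithms are due to Orlin ⁽⁵⁾, Neto ⁽⁶⁾, and Conforti, De Santis, Di Summa and Rinaldi ⁽⁷⁾. In ⁽⁷⁾ the cuts are justified through a convex-hull description and counted by rounding the iterates to integer points. The shortest finiteness argument I know is that of Fischetti and Salvagnin (⁽⁸⁾, §3.5), who use nearly the same cut as Finkelshtein and observe that there are only finitely many such cuts. The arguments of ⁽⁷,⁸⁾ concern algorithms that keep their cuts. The *B*-algorithm discards cuts, so one must show that a discarded cut is never generated again.

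In this note that is deduced from an everyday property of a dictionary: *a word lying between two words with a common beginning has that beginning too.* The main result of ⁽²⁾ (Theorems 2 and 3) then follows by counting binary words. No partition theory, rounding map, convex-hull description or induction on the dimension is needed. Continuous variables, unbounded feasible sets, degeneracy and the discarding of cuts are all allowed. The same count gives both refinements (Theorems 4 and 5), the first with one hypothesis removed. The theorems are numbered as in ⁽²⁾.

The gain claimed is economy of proof. Lexicographic descent is Gomory's idea, the validity argument is essentially that of ⁽⁸⁾, and the non-repetition step is an elementary Boolean form of Kolokolov's principle. I have not seen Finkelshtein's own proofs and have seen ⁽³,⁴⁾ only in part, so I cannot compare with them line by line.

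Let $1\le n\le N$ (in ⁽²⁾, $n$ is written $n_1$), and put

$$G=\{x\in\mathbb R^N:\ Ax\le b,\ \ A'x=b',\ \ x\ge0,\ \ x_1,\dots,x_n\le1\},\tag{1}$$

$$Z=\{x\in G:\ x_1,\dots,x_n\in\{0,1\}\}.\tag{2}$$

The data are arbitrary real numbers. For completeness we first give the reduction of an ordinary linear objective $f$ to feasibility problems. The later proofs do not use it. Suppose that $G$ is nonempty and $f$ is bounded on $G$, with minimum $m$ and maximum $M$. A point $\bar x\in Z$ is *$\varepsilon$-optimal* if $\max_Z f-f(\bar x)<\varepsilon$.

**Problem $E_t$.** Decide whether $Z$ has a point with $f(x)\ge t$, and produce one if it does.

**Theorem 1.** *Given $m$, $M$ and $0<\varepsilon\le M-m$, at most $2+\lfloor\log_2((M-m)/\varepsilon)\rfloor$ problems $E_t$ suffice to find an $\varepsilon$-optimal point or show that $Z$ is empty. For $\varepsilon>M-m$, one problem suffices.*

**Proof.** Problem $E_m$ either shows that $Z$ is empty or gives $\bar x\in Z$. In the second case $[m,M]$ contains both $f(\bar x)$ and $\max_Z f$. Solve $E_t$ at the midpoint. If a point is found, take it as $\bar x$ and keep the upper half of the interval. Otherwise keep the lower half. The half kept again contains both numbers. After $1+\lfloor\log_2((M-m)/\varepsilon)\rfloor$ halvings, or none if $\varepsilon>M-m$, the length is below $\varepsilon$. ∎

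The inequality $f(x)\ge t$ can be included in (1), so it is enough to find a lexicographic maximum of a set of the form (2), or to show that the set is empty. Write $x\preceq x'$ if $(x_1,\dots,x_n)$ is lexicographically at most $(x'_1,\dots,x'_n)$, and $x\prec x'$ if in addition these two vectors differ.

For $x\in G\setminus Z$, let $x_\alpha$ be the first noninteger coordinate. The binary word $(x_1,\dots,x_{\alpha-1})$ will be called the **stem** of $x$. It has length less than $n$ and may be empty.

The *B*-algorithm starts from $G_0=G$ and runs as follows.

**Iteration $k$ ($k\ge0$).** If $G_k$ is empty, stop and report that $Z$ is empty. Otherwise find a lexicographic maximum $x^k$ of $G_k$ by the simplex method. If $x^k\in Z$, stop and return it. If not, form the cut below. Define $G_{k+1}$ by the constraints of $G$, the new cut, and those cuts of $G_k$ whose slack variables are nonbasic in the optimal tableau.

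**The cut.** If $x^k$ has stem $p=(p_1,\dots,p_{\alpha-1})$, the cut is

$$x_\alpha\ \le \sum_{j<\alpha,\ p_j=0}x_j\ +\sum_{j<\alpha,\ p_j=1}(1-x_j).\tag{3}$$

This is inequality (13) of ⁽²⁾, rearranged. Its right side is $0$ at points beginning with $p$, and is at least $1$ at points of $Z$ not beginning with $p$.

An *optimal tableau* has its usual meaning in Gomory's scheme. For all $x$ with $A'x=b'$, it gives

$$(x_1,\dots,x_n)=(x^k_1,\dots,x^k_n)-\sum_i \xi_i(x)\,d_i,\qquad d_i\succeq0,\tag{4}$$

where the $\xi_i$ are the nonbasic variables, original or slack. This is the simplex stopping criterion for the objective $\sum_{j\le n}\eta^{j-1}x_j$ with $\eta>0$ sufficiently small. That objective is bounded on $G$, so an optimal tableau exists whenever $G_k$ is nonempty. Any optimal tableau may be used.

Let $I$ be the number of iterations, including iteration $0$. Thus $I$ is one more than the number of cuts made.

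**Theorem 2.** *For every system (1), (2), the B-algorithm stops after finitely many iterations. It returns a lexicographic maximum of $Z$, or correctly reports that $Z$ is empty.*

**Theorem 3.** *For every system (1), (2), we have $I\le2^n$.*

**Proof of Theorems 2 and 3.**

1°. *The iterates do not increase.* Every constraint $\xi_i\ge0$ belonging to (4) is kept in $G_{k+1}$. Hence $x^{k+1}\preceq x^k$.

2°. *No stem occurs twice.* Suppose that $x^k$ and $x^l$, $k<l$, have the same stem $p$, of length $\alpha-1$. By 1°, $x^l\preceq x^{k+1}\preceq x^k$. So $x^{k+1}$ also begins with $p$, and

$$0<x^l_\alpha\le x^{k+1}_\alpha\le0,$$

the last inequality being the cut (3) at $x^{k+1}$. This is a contradiction. There are $2^n-1$ binary words of length less than $n$, so $I\le2^n$.

3°. *No point of $Z$ is lost.* Let $z\in Z\cap G_k$, and let (3) be the cut made at $x^k$. If $z$ does not begin with $p$, the right side of (3) at $z$ is at least $1$. If it does, then $z\preceq x^k$ gives $z_\alpha\le x^k_\alpha<1$, so $z_\alpha=0$. In both cases $z$ satisfies (3), and so $z\in G_{k+1}$. Thus every $G_k$ contains $Z$, and both stopping rules give the right answer. ∎

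For the two refinements it remains only to count the stems that can occur.

**Theorem 4.** *Let $\{1,\dots,n\}$ be partitioned into nonempty blocks $H_1,\dots,H_{v+w}$ of sizes $h_1,\dots,h_{v+w}$. Suppose that every $x\in G$ satisfies*

$$\sum_{j\in H_r}x_j=1\quad(r\le v),\qquad \sum_{j\in H_r}x_j\le1\quad(r>v).\tag{5}$$

*Then*

$$I\le\prod_{r\le v}h_r\prod_{r>v}(h_r+1).\tag{6}$$

In ⁽²⁾ each block is also required to consist of consecutive indices. We do not need this.

**Proof.** Let $S$ be the set of vectors in $\{0,1\}^n$ satisfying (5). The right side of (6) is $|S|$. Let $x\in G\setminus Z$ have stem $p$, of length $\alpha-1$. We show that each of the words $p1$ and $p0$ begins a member of $S$.

In each block where $x$ is not zero, choose one position at which $x$ is positive, choosing $\alpha$ in its own block. Put ones at the chosen positions and zeros elsewhere. The resulting vector lies in $S$. It begins with $p1$, because a coordinate of $x$ equal to $1$ is the only positive one in its block.

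If $x$ is positive at another position of the block of $\alpha$, move the one from $\alpha$ to that position. The coordinate of $x$ there is fractional, so the position comes after $\alpha$. If there is no such position, the block sum is $x_\alpha<1$, so the block has $r>v$ and we may simply erase the one. Either way we obtain a member of $S$ beginning with $p0$.

Now list $S$ in dictionary order. The last member beginning with $p0$ and the first beginning with $p1$ are neighbours, and $p$ is their longest common beginning. There are $|S|-1$ pairs of neighbours, hence at most $|S|-1$ stems. By 2°, $I\le|S|$. ∎

**Theorem 5.** *Let $Z$ be nonempty, with lexicographic maximum $z^*$, and let $1\le q\le n-1$. Suppose that every $x\in G$ with $x\succ z^*$ has a noninteger coordinate among $x_1,\dots,x_q$. Then $I\le2^q$.*

**Proof.** If a cut is made at $x^k$, then $x^k\succeq z^*$ by 3°, and the inequality is strict since $x^k\notin Z$. So the stem of $x^k$ is one of the $2^q-1$ binary words of length less than $q$. Apply 2°. ∎

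**Remark.** The bounds of Theorems 3–5 are attained (compare the nonpolyhedral example in ⁽⁷⁾, Proposition 4.3). Let $N=n$ and take Boolean vectors $s^1\succ\dots\succ s^L$. Let $G$ be the convex hull of $s^L$ and the midpoints $u^i=(s^i+s^{i+1})/2$, $i<L$. Then $Z=\{s^L\}$ and $u^i\succ s^L$, so for each $i$ there is a $k$ with $u^i\in G_k\setminus G_{k+1}$.

The cut made at $x^k$ is violated by $u^i$, hence by $s^i$ or $s^{i+1}$. A Boolean vector violating (3) begins with $p1$ and therefore exceeds $x^k$. Consequently

$$s^i\succ x^k\succeq u^i\succ s^{i+1}.$$

Different $i$ thus give different $k$, and $I\ge L$. Taking for $\{s^1,\dots,s^L\}$ the sets $\{0,1\}^n$, $S$ and $\{0,1\}^q\times\{0\}^{n-q}$ gives equality in Theorems 3, 4 and 5, respectively.

## CITED LITERATURE

1. R. E. Gomory, *Bull. Am. Math. Soc.*, **64**, No. 5, 275 (1958).
2. Yu. Yu. Finkelshtein, *On an algorithm for solving integer linear programming problems with Boolean variables* (1965); English translation, SovietRxiv, ru-196501.10514.
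3. A. A. Kolokolov, Regular cuts in the solution of integer optimization problems (in Russian), *Upravlyaemye Sistemy*, No. 21 (1981).
4. A. A. Kolokolov, *Izv. Vyssh. Uchebn. Zaved. Mat.*, No. 12, 11 (1993).
5. J. B. Orlin, *Operat. Res. Lett.*, **4**, 1 (1985).
6. J. Neto, *Operat. Res. Lett.*, **40**, No. 6, 578 (2012).
7. M. Conforti, M. De Santis, M. Di Summa, F. Rinaldi, Scanning integer points with lex-inequalities, *4OR* (2021); arXiv:1811.02345.
8. M. Fischetti, D. Salvagnin, *Finding first and most-beautiful queens by integer programming*, arXiv:1907.08246 (2019).
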